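\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Exp}{\mathsf E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\x}{{\bf x}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Exponential Backoff with Unit Offset: Exact Stability Region and a Converse for Regular Backoff Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study slotted Aloha with $N$ queued users, Poisson arrivals and memoryless backoff, on a channel that loses a collision-free packet with probability $\eps\ge0$. We prove that exponential backoff with law $i\mapsto b^{-i-1}$, $b>1$, is stable (positive recurrent) if and only if the total arrival rate is below $1/b-\eps$, for every $N$ and every split of the traffic. We then prove a converse for all regular laws, \emph{i.e.}, non-increasing laws whose successive ratios $\beta(i)/\beta(i+1)$ have a finite limit $b$. When a fixed positive rate is shared equally by a growing number of users: (i) stability forces the rate to be at most $1/b-\eps$, and each queue to be nonempty with probability tending to one; (ii) for $\eps>0$, stability requires $b>1$, so polynomial backoff fails under any positive error probability; and (iii) large classes of users can be jointly stable only if they share the value of $(1-1/b)/(1-\eps)$. When this value is shared, we again find the exact stability region of exponential backoff with unit offset. Finally, for $\eps>0$, no regular law keeps the mean backlog finite for all $N$ and all rates below a positive constant.
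\end{abstract}

%---------------------------------------------------
\section{Introduction}\label{sec:intro}

In slotted Aloha \cite{abramson,roberts} without channel feedback, a user learns only whether its own transmissions succeed. A \emph{backoff law} turns this information into a transmission probability: after $i$ consecutive failures, the user transmits in each slot with probability $\beta(i)$. The standard choice is exponential backoff (EB),
\begin{equation}\label{eq:EB}
\beta(i)=b^{-i-i_0},
\end{equation}
with base $b>1$ and offset $i_0\ge0$. Ethernet and IEEE 802.11 use variants of the binary case.

The purpose of backoff is to cope with an unknown number $N$ of users. Two questions are therefore basic. What arrival rates can EB sustain when the users have queues? And is exponential growth really needed to sustain a rate that does not vanish as $N$ grows? We answer the first question exactly for $i_0=1$. We answer the second for the class of regular laws, where the answer turns out to depend on whether the channel makes errors.

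\subsection*{State of the Art}

With an infinite population of single-packet users, Aldous \cite{aldous} proved that binary EB is unstable at every positive rate. Goldberg and Lapinskas \cite{GL} have recently extended this to all backoff laws.

With $N$ queued users, an error-free channel and $i_0=0$, Goodman \emph{et al.} \cite{goodman} proved binary EB stable at sufficiently small rates. Al-Ammal \emph{et al.} \cite{ammal} raised the guaranteed total rate to order $N^{-3/4-\delta}$, for any $\delta>0$. H\aa stad \emph{et al.} \cite{hastad} proved instability above rate $1/2$ for equally loaded users and large $N$. They also proved that polynomial backoff,
\begin{equation}\label{eq:poly}
\beta(i)=(i+1)^{-\alpha},
\end{equation}
with $\alpha>1$ and Bernoulli arrivals, is stable with finite mean backlog for every $N$ and every total rate below one. This result is the main rigorous argument for preferring polynomial to exponential backoff.

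A second line of work treats the users as independent, following Bianchi \cite{bianchi}. For saturated users, this approximation predicts that the failure probability of EB tends to $1/b$ \cite{kwak}, and that slower laws have vanishing throughput \cite{bi}. For queued users it predicts both a lightly congested and a heavily congested operating point \cite{leedai}. A more refined model gives a limiting saturation throughput of about $0.37$ for binary EB with offset two \cite{BBF}.

Our starting point is the work of Barletta and Borgonovo \cite{BB}, who identify $i_0=1$ as the boundary of ergodicity for saturated EB. For $i_0>1$ they argue that the saturation throughput is also the stability threshold of the queued system. They leave open the maximum stable throughput when the saturated system is not ergodic. Combes \emph{et al.} \cite{combes} give further ergodicity conditions for the saturated system. We are not aware of a published closed-form stability region for queued EB with general $N$.

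\subsection*{Contributions}

We allow user $j$ to have its own arrival rate $\lambda_j$, its own law, and its own probability $\eps_j$ of losing a collision-free packet. A non-increasing law is called \emph{regular}, with \emph{growth rate} $b$, if $\beta(i)/\beta(i+1)\to b<\infty$. The results are expressed through
\begin{equation}\label{eq:theta}
\theta_j=\frac{1-1/b_j}{1-\eps_j},\qquad
\rho=\sum_{j=1}^N\frac{\lambda_j}{1-\eps_j}.
\end{equation}
We call $\theta_j$ the \emph{idle target} of user $j$, and $\rho$ the \emph{load}. Even a centralized scheduler needs $\rho\le1$.

First, we solve the open problem of \cite{BB} at $i_0=1$. If all users run EB with unit offset and have the same idle target $\theta$, the network is stable if and only if $\rho<1-\theta$ (Th.~\ref{th:exact}). For example, on an error-free channel, binary EB with first transmission probability $1/2$ is stable exactly when the total rate is below $1/2$, whatever the number of users.

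Second, we prove a converse for all regular laws (Th.~\ref{th:converse}). Suppose that finitely many classes of identical users carry fixed positive rates, and that the network is stable along a sequence in which all class sizes diverge. Then the classes have a common idle target $\theta$, and $\rho\le1-\theta$. Thus EB with unit offset is asymptotically optimal among regular laws of the same growth rate. If any class suffers errors, then all growth rates must also exceed one. Hence an arbitrarily small error probability reverses the comparison in \cite{hastad}: EB still carries a constant rate, while polynomial backoff carries at most $O(N^{-1/\alpha}(\ln N)^{1+1/\alpha})$ with equally loaded users (Th.~\ref{th:poly}).

Third, when the error probability is positive, no regular law has finite mean backlog for all $N$ and all total rates below a positive constant (Th.~\ref{th:backlog}). So the positive recurrence in Th.~\ref{th:exact} cannot be upgraded to the stronger guarantee of \cite{hastad}.

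Lyapunov functions that combine queue lengths and backoff windows go back to \cite{goodman,hastad}. Averaging a drift over the regimes at infinity is also a standard device \cite{FMM}. The main new ingredient in our stability proof is a balance equation for the \emph{largest} window. The converse combines a window balance equation with a version of the jamming argument of \cite{aldous}. No result of \cite{BB} is used in the proofs.

\subsection*{Organization}

Sec.~\ref{sec:model} defines the model, and Sec.~\ref{sec:prelim} derives the balance equations. Sec.~\ref{sec:main} proves the stability region and the converse. Sec.~\ref{sec:errors} treats the mean backlog and polynomial backoff, and Sec.~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the appendices.

%---------------------------------------------------
\section{Backoff Model}\label{sec:model}

\subsection*{Notation}

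For a function $f$ of the state, $f'$ denotes its value after one slot. The \emph{drift} $\Delta f$ is the conditional mean of $f'-f$ given the current state. In a stable network, $\Exp$ and $\Pr$ refer to the stationary regime unless an initial state is specified.

\subsection*{Network Model}

A backoff law is a non-increasing map $\beta:\{0,1,\ldots\}\to(0,1]$ that is not identically one. Its \emph{window} is $w(i)=1/\beta(i)$, and we put $r(i)=w(i+1)/w(i)$. All laws in this paper are regular, so that $r(i)\to b\in[1,\infty)$. Law \eqref{eq:EB} has growth rate $b$. Constant, polynomial, stretched exponential and truncated exponential laws have growth rate one.

User $j$ has queue length $Q_j$ and backoff index $X_j$, with $X_j=0$ whenever $Q_j=0$. In each slot, the users transmit independently with probabilities
\[
p_j=\beta_j(X_j)\ind{Q_j>0}.
\]
If two or more users transmit, all of them fail. If $j$ transmits alone, it fails with probability $\eps_j\in[0,1)$, independently of the past, and succeeds otherwise. A failure of either kind increases $X_j$ by one. A success removes a packet and resets $X_j$ to zero. At the end of the slot, user $j$ receives an independent Poisson number of packets with mean $\lambda_j>0$. We write $\lambda=\sum_j\lambda_j$.

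The empty state can be reached from every state. Indeed, collisions eventually leave at most one user with $p_j=1$, and then a success has positive probability. The states reachable from the empty state therefore form an irreducible aperiodic Markov chain. The network is \emph{stable} if this chain is positive recurrent.

We use the following functions of the state:
\[
I=\prod_{j}(1-p_j),\quad I_j=\prod_{l\ne j}(1-p_l),\quad s_j=p_jI_j,\quad S=\sum_j s_j,\quad C=1-I-S .
\]
Here $I$, $S$ and $C$ are the conditional probabilities of zero, one, and several transmissions. With $G=\sum_jp_j$, we have
\begin{equation}\label{eq:G}
I\le e^{-G},\qquad S\le Ge^{1-G}.
\end{equation}

%---------------------------------------------------
\section{Preliminary Results}\label{sec:prelim}

We use Foster's criterion in the following form \cite{MT}. An irreducible chain is positive recurrent if some $V\ge0$ has finite drift everywhere, and drift at most a negative constant outside a finite set. If in addition $\Delta V\le\gamma-f$, with $\gamma$ constant and $f\ge0$, then $\Exp[f]\le\gamma$. For an aperiodic chain, the criterion may be applied to the drift over any fixed number of slots.

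Windows and queues may have infinite stationary means. The next standard fact lets us write balance equations nonetheless.

\begin{lemma}\label{lem:zero}
Let $A$ and $A'$ be finite nonnegative random variables with the same distribution. If $\Exp|A'-A|<\infty$, then $\Exp[A'-A]=0$.
\end{lemma}
\begin{IEEEproof}
The variable $\min(A',L)-\min(A,L)$ has mean zero, and its absolute value is at most $|A'-A|$. Let $L\to\infty$ and use dominated convergence.
\end{IEEEproof}

Applying the lemma to $Q_j$ in a stable network gives
\begin{equation}\label{eq:flow}
(1-\eps_j)\Exp[s_j]=\lambda_j,\qquad \Exp[S]=\rho .
\end{equation}

\begin{lemma}\label{lem:window}
Let $Y_j=w_j(X_j)$ and $r=r_j(X_j)$. The conditional mean of $|Y_j'-Y_j|$ is at most $r$, and
\begin{equation}\label{eq:drift}
\Delta Y_j=\Big(r-1-(1-\eps_j)I_j\big(r-w_j(0)p_j\big)\Big)\ind{Q_j>0}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
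The window of an empty user does not change. A nonempty user transmits with probability $1/Y_j$, and then succeeds with probability $\sigma=(1-\eps_j)I_j$. Its window increases by $(r-1)Y_j$ upon failure, and decreases by $Y_j-w_j(0)$ upon success. The mean increase is thus $(1-\sigma)(r-1)$, and the mean decrease is $\sigma(1-w_j(0)p_j)$. Both claims follow.
\end{IEEEproof}

For the rest of this section, let $\beta_j(i)=b_j^{-i-1}$ with $b_j>1$, and let $\theta_j=\theta$ for all $j$. Then $r=w_j(0)=b_j$, and $I_j(1-p_j)=I$. Setting
\[
H_j=\frac{b_j^{X_j}-1}{1-\eps_j},\qquad D=I-\theta,
\]
we obtain from \eqref{eq:drift}
\begin{equation}\label{eq:H}
\Delta H_j=-D\,\ind{Q_j>0}.
\end{equation}
This is the special property of the unit offset: all nonempty users have the same drift, whatever their indexes.

To describe the network far from the empty state, we allow infinite indexes and forget the queue lengths. A \emph{configuration} is a pair $(\x,U)$. Here $\x\in\{0,1,\ldots,\infty\}^N$ is the vector of indexes, and $U$ is the set of nonempty users, which must contain every $j$ with $x_j>0$. Configurations form a compact metric space.

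Put $\beta_j(\infty)=0$ and $p_j=\beta_j(x_j)\ind{j\in U}$. Then $I$, $S$, $C$ and $D$ are continuous functions of the configuration. One slot of the protocol produces a random index vector $\x'$, and $\Exp[f(\x')\mid\x,U]$ is continuous whenever $f$ is. Equation \eqref{eq:H} remains valid for users with finite index, with $j\in U$ in place of $Q_j>0$.

Call a probability measure $\mu$ on configurations \emph{balanced} if $\x'$ and $\x$ have the same distribution under $\mu$. By the continuity just noted, the balanced measures form a weakly compact set. The set $F=\{j:x_j=\infty\}$ does not change during a slot, so a balanced measure remains balanced when conditioned on $F$.

\begin{lemma}\label{lem:max}
Let $\theta<1$, and let $\mu$ be a balanced measure under which $F$ is constant. Then:
\begin{enumerate}
\item[(i)] $\Exp_\mu[D\,\ind{j\in U}]=0$ for every $j\notin F$;
\item[(ii)] $\Exp_\mu[D]\ge(1-\theta)\,\mu(U=F)\ge0$;
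\item[(iii)] if $\Exp_\mu[D]=0$, then $\Exp_\mu[C]=0$ and $\Exp_\mu[S]=1-\theta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from \eqref{eq:H} and Lemmas \ref{lem:zero} and \ref{lem:window}.

Let $M=\max_{j\notin F}H_j$, with $M=0$ if $F$ contains all users. When $U=F$, nobody transmits, so $\Delta M=0$ and $D=1-\theta$. In this case put $\Gamma=0$. When $U\ne F$, choose $j^*\in U\setminus F$ with $H_{j^*}=M$, which is possible because users outside $U$ have $H_j=0$. In this case put
\[
\Gamma=\Exp[M'-H'_{j^*}\mid\x,U]\ge0,
\]
so that $\Delta M=\Gamma-D$ by \eqref{eq:H}. Since $|M'-M|\le\sum_{j\notin F}|H_j'-H_j|$, Lemma~\ref{lem:zero} applies to $M$ and gives
\begin{equation}\label{eq:max}
\Exp_\mu[D]=\Exp_\mu[\Gamma]+(1-\theta)\,\mu(U=F).
\end{equation}
This proves (ii).

Suppose that two users outside $F$ have positive indexes. One of them, say $l$, differs from $j^*$. All transmission probabilities are below one, so $j^*$ succeeds with positive probability. If it does, then $M'\ge H_l>0=H'_{j^*}$. Hence $\Gamma>0$ in every such configuration.

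Every collision leaves at least two users outside $F$ with positive indexes. Since $\x'$ and $\x$ have the same distribution, it follows that $\Exp_\mu[C]\le\mu(\Gamma>0)$. If $\Exp_\mu[D]=0$, the right-hand side vanishes by \eqref{eq:max}. Finally $S=1-\theta-D-C$, which proves (iii).
\end{IEEEproof}

Let $\mathcal M$ be the set of balanced measures such that $\mu(u\in U)=1$ for at least one user $u$. It is a finite union of compact sets, and so it is compact.

\begin{lemma}\label{lem:K}
For every $\rho'$ with $0<\rho'<1-\theta$, there is $K>0$ such that
\[
\Exp_\mu\big[S+KD|U|\big]>\rho'\qquad\text{for all }\mu\in\mathcal M.
\]
\end{lemma}
\begin{IEEEproof}
Let $\mu\in\mathcal M$. Conditioning on $F$ and using parts (i) and (ii) of Lemma~\ref{lem:max}, we get
\[
\Exp_\mu\big[D|U|\big]=\Exp_\mu\big[\,|F|\;\Exp_\mu[D\mid F]\,\big]\ge0 .
\]
Suppose that this quantity is zero. Then $\Exp_\mu[D\mid F]=0$ almost surely on $\{F\neq\emptyset\}$. The same holds on $\{F=\emptyset\}$, by part (i) applied to the user $u$ that always belongs to $U$. Part (iii) now gives $\Exp_\mu[S]=1-\theta$.

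The continuous function $\mu\mapsto\Exp_\mu[D|U|]$ is therefore strictly positive on the compact set $\{\mu\in\mathcal M:\Exp_\mu[S]\le\rho'\}$. Choose $K$ so that $K\,\Exp_\mu[D|U|]\ge1$ on this set. Outside this set, the claim already follows from $\Exp_\mu[S]>\rho'$.
\end{IEEEproof}

These lemmas describe an alternative that holds whenever some queue stays nonempty. Either the channel is idle more often than the target, and the very large windows shrink. Or it is idle exactly as often as the target, and then no positive fraction of the slots is lost to collisions.

%---------------------------------------------------
\section{Main Results}\label{sec:main}

\begin{theorem}\label{th:exact}
Let $N\ge1$ and $\beta_j(i)=b_j^{-i-1}$ with $b_j>1$, and suppose that $\theta_j=\theta$ for all $j$. The network is stable if and only if
\[
\sum_{j=1}^N\frac{\lambda_j}{1-\eps_j}<1-\theta .
\]
\end{theorem}
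\begin{IEEEproof}
\emph{Necessity.} Suppose that the network is stable. By \eqref{eq:H} and Lemma~\ref{lem:zero}, $\Exp[(I-\theta)\ind{Q_1>0}]=0$. Since $I<1$ when $Q_1>0$, we have $\theta<1$. The stationary distribution induces a balanced measure with $F=\emptyset$, and the empty state has positive probability. Lemma~\ref{lem:max}(ii) gives $\Exp[I]>\theta$. By \eqref{eq:flow}, $\rho=\Exp[S]\le1-\Exp[I]<1-\theta$.

\emph{Sufficiency.} Choose $\rho<\rho'<1-\theta$, take $K$ from Lemma~\ref{lem:K}, and define
\[
V=\sum_{j=1}^N\left(\frac{Q_j}{1-\eps_j}+KH_j\right).
\]
With $U=\{j:Q_j>0\}$, equation \eqref{eq:H} gives
\begin{equation}\label{eq:V}
\Delta V=\rho-\big(S+KD|U|\big).
\end{equation}
Let $\mathcal B_T$ be the finite set of states in which $Q_j<T$ and $Y_j<T^2$ for all $j$. For an initial state ${\bf z}$, let $\mu_{{\bf z},T}$ be the average of the distributions of the configuration over slots $0,\ldots,T-1$. We claim that there is $T$ such that
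\begin{equation}\label{eq:claim}
\Exp_{\mu_{{\bf z},T}}\big[S+KD|U|\big]\ge\rho'\qquad\text{for all }{\bf z}\notin\mathcal B_T .
\end{equation}

Suppose not, and for each $T$ choose ${\bf z}_T\notin\mathcal B_T$ that violates \eqref{eq:claim}. Pass to a subsequence along which $\mu_T=\mu_{{\bf z}_T,T}$ converges weakly to some $\mu$, and a fixed user $u$ has $Q_u\ge T$ or $Y_u\ge T^2$ in ${\bf z}_T$.

For every continuous $f$, telescoping gives $|\Exp_{\mu_T}[f(\x')-f(\x)]|\le2\max|f|/T$. Hence $\mu$ is balanced. If $Q_u\ge T$ initially, user $u$ is nonempty in all $T$ slots. If $Y_u\ge T^2>b_u$ initially, user $u$ is nonempty and stays silent for $T$ slots with probability at least $1-1/T$. Therefore $\mu(u\in U)=1$, and $\mu\in\mathcal M$. But $\Exp_\mu[S+KD|U|]\le\rho'$ by continuity, which contradicts Lemma~\ref{lem:K}. This proves the claim.

By \eqref{eq:V} and \eqref{eq:claim}, the drift of $V$ over $T$ slots is at most $-(\rho'-\rho)T$ outside $\mathcal B_T$. It is finite everywhere, so Foster's criterion gives stability.
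\end{IEEEproof}

\begin{corollary}\label{cor:common}
If all users have law $b^{-i-1}$, $b>1$, and error probability $\eps$, the network is stable if and only if $\lambda<1/b-\eps$.
\end{corollary}
\begin{IEEEproof}
In this case $(1-\eps)(1-\theta)=1/b-\eps$.
\end{IEEEproof}

The protocol of Corollary~\ref{cor:common} needs no knowledge of $N$, of the rates, or of $\eps$. If the error probabilities differ and each user knows its own, the users can take $b_j=1/(1-\theta(1-\eps_j))$ for any agreed $\theta\in(0,1)$. As $\theta\downarrow0$, the stability region increases to the whole set $\rho<1$.

For $N\ge2$, the saturated version of these networks is not ergodic when $\theta<1$. A stationary distribution would have $\Exp[D]=0$ by Lemma~\ref{lem:max}(i), and hence $\Exp[C]=0$, whereas $C>0$ in every saturated state. So Th.~\ref{th:exact} does concern the regime left open in \cite{BB}.

We now turn to arbitrary regular laws. A \emph{class} of size $n$ and rate $\Lambda$ is a set of $n$ users with the same law, the same error probability, and arrival rate $\Lambda/n$ each.

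\begin{lemma}\label{lem:sat}
Fix a regular law $\beta$, an error probability, and a rate $\Lambda>0$. Consider a sequence of stable networks, each containing a class with these parameters, of size $n\to\infty$. Then $\Pr(Q_j=0)\to0$ for the users $j$ of this class.
\end{lemma}
\begin{IEEEproof}
Let $R$ be the number of empty users in the class. Fix $f\in(0,1/2)$ and $\eta>0$. Consider the infinite-population system of Appendix~\ref{app:jam}, with law $\beta$, birth probability $\phi=1-e^{-f\Lambda/3}$, and blocking probability $\psi=\phi\beta(0)$. By Lemma~\ref{lem:jam}, there is a slot $T$ in which at least two of its packets transmit with probability at least $1-\eta$.

Start the network in any state with $R\ge fn$. For large $n$, choose two disjoint groups of $\lceil fn/3\rceil$ empty users of the class. Just before each of the slots $1,\ldots,T$, each group receives at least one packet with probability at least $\phi$. By independent thinning, select one such packet with probability exactly $\phi$. Give each packet an independent schedule, as in Appendix~\ref{app:jam}, which it follows once it heads its queue.

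Use the selected packets of the first group as the births of the infinite-population system. Declare a slot blocked if a packet of the second group is selected for it, and that packet's schedule calls for immediate transmission. This produces the required independent births and blocked slots.

Except with probability at most $\Lambda^2T^2/n$, no user of the two groups receives two packets during this period. Every selected packet then heads its queue on arrival. By induction over the slots, every packet alive in the infinite-population system is still present in the network. Indeed, if it survives an attempt in that system, then a blocking packet or another living packet transmits too, so the attempt also fails in the network. Consequently, for large $n$, the network has a success in slot $T$ with probability at most $2\eta$.

Now run the network in its stationary regime, and let $m=\lceil2fn\rceil$. Since $R$ increases by at most one per slot, $R\ge m$ in slot $T$ implies $R\ge fn$ in slot $0$, for large $n$. Hence
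\[
\Pr(R\ge m,\ \text{success})\le2\eta .
\]
The one-slot change of $(R-m)^+$ is at most
\[
\ind{R\ge m,\ \text{success}}-\ind{R>m,\ \text{an empty user of the class receives a packet}},
\]
and it has mean zero. Therefore $(1-e^{-2f\Lambda})\Pr(R>m)\le2\eta$ for large $n$. As $\eta$ and $f$ are arbitrary, $\Exp[R]/n\to0$. By symmetry, $\Exp[R]/n=\Pr(Q_j=0)$.
\end{IEEEproof}

\begin{theorem}\label{th:converse}
Fix finitely many classes $c$, each with a regular law $\beta_c$ of growth rate $b_c$, an error probability $\eps_c$, and a rate $\Lambda_c>0$. Suppose that the network formed by these classes is stable along a sequence in which all class sizes tend to infinity. Then, along this sequence:
\begin{enumerate}
\item[(i)] each queue is nonempty with probability tending to one;
\item[(ii)] all classes have the same idle target $\theta$, and
\[
\Exp[I]\to\theta,\qquad \Exp[C]\to1-\theta-\rho,
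\]
so in particular $\rho\le1-\theta$;
\item[(iii)] if $\eps_c>0$ for some class, then $\theta>0$, \emph{i.e.}, every class has growth rate greater than one.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (i) is Lemma~\ref{lem:sat}.

For (ii), let $j$ belong to a class $c$ of size $n$. Each packet makes at most one attempt at index $i$, so the ergodic theorem gives
\[
\beta_c(i)\Pr(Q_j>0,\ X_j=i)\le\Lambda_c/n .
\]
Together with (i), this shows that $X_j\to\infty$ in probability.

Suppose first that $\beta_c(i)\to0$. Then $p_j\to0$ and $r_c(X_j)\to b_c$ in probability, while $0\le I_j-I\le p_j$. All terms in \eqref{eq:drift} are bounded, so Lemma~\ref{lem:zero} gives
\[
0=\Exp[\Delta Y_j]=b_c-1-b_c(1-\eps_c)\Exp[I]+o(1).
\]
Thus $\Exp[I]\to\theta_c$. If instead $\inf_i\beta_c(i)>0$, then $b_c=1$ and $\theta_c=0$. In this case (i) implies $G\to\infty$ in probability, and $\Exp[I]\to0$ by \eqref{eq:G}.

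So $\Exp[I]\to\theta_c$ for every class, and the targets must coincide. The limit of $\Exp[C]$ follows from \eqref{eq:flow}.

For (iii), take a class with $\eps_c>0$. Let $d$ be the first index with $\beta_c(d)<1$, and put $q=1-\beta_c(d)$. A user of this class with $X_j\ge d$ satisfies $s_j\le p_jI/q$. For $i<d$, define
\[
J_i=\sum_{j\in c}s_j\ind{X_j=i}.
\]
If $J_i>0$, exactly one user $j$ contributes to it, because that user transmits with probability one. In that case $J_i=I_j$.

From such a state, with probability at least $(\eps_ce^{-\lambda})^d$, the next $d-i$ slots bring no arrival and $j$ fails in each of them. Nobody else can succeed meanwhile, so no transmission probability increases. At the end, the idle probability is at least $q$ times the initial value of $J_i$. By stationarity,
\[
\Exp[I]\ge q(\eps_ce^{-\lambda})^d\,\Exp[J_i].
\]
Now fix $g\ge1$, and separate the states with $G>g$ from those with $G\le g$. Using \eqref{eq:G} and \eqref{eq:flow}, we obtain
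\[
\Lambda_c\le\Exp\Big[\sum_{j\in c}s_j\Big]\le ge^{1-g}+\frac{g+d(e^{\lambda}/\eps_c)^d}{q}\,\Exp[I].
\]
If $\theta=0$, letting first the class sizes and then $g$ tend to infinity gives $\Lambda_c\le0$, a contradiction.
\end{IEEEproof}

For a single class, Th.~\ref{th:converse} gives $\lambda\le1/b-\eps$, which matches Corollary~\ref{cor:common}. It also shows that two large classes using the same regular law cannot be jointly stable if their error probabilities differ, however small their fixed positive rates are.

The limit of $\Exp[I]$ does not depend on the load. Thus the lightly congested operating point in \cite{leedai} does not describe the stationary regime when the law is fixed and $N\to\infty$. For example, error-free binary EB with unit offset and equally shared total rate $0.01$ is stable for every $N$, yet its stationary fraction of collision slots tends to $0.49$. The proof gives no rate for this convergence, which may be very slow.

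%---------------------------------------------------
\section{Further Effects of Channel Errors}\label{sec:errors}

A large class fixes the idle probability at its own target. Any additional user has to operate in that environment.

\begin{theorem}\label{th:backlog}
Fix a regular law, an error probability $\eps\in(0,1)$, and a rate $\Lambda>0$. Let $\mathcal N_n$ consist of one class of size $n$ with these parameters, and let $\theta$ be its idle target.
\begin{enumerate}
\item[(i)] Fix another regular law and error probability, with idle target $\theta_*>\theta$. For all large $n$, if $\mathcal N_n$ is stable, then adding one user of this type, at any positive rate, makes it unstable.
\item[(ii)] For all large $n$, if $\mathcal N_n$ is stable, then adding one identical user gives a network that is unstable or has infinite stationary mean backlog.
\end{enumerate}
In particular, for $\eps>0$, no regular law is stable with finite mean backlog for all $N$ and all equally shared total rates below a positive constant.
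\end{theorem}
\begin{IEEEproof}
We may assume that $\mathcal N_n$ is stable for infinitely many $n$. Along these values, Th.~\ref{th:converse} gives $b>1$ and $\Exp[I]\to\theta$. We apply Lemma~\ref{lem:extra} in Appendix~\ref{app:extra}, with $z=1-(1-\eps_*)\Exp[I]$.

In (i), $\theta_*>0$ implies $b_*>1$, and
\[
b_*z\to b_*\big(1-(1-\eps_*)\theta\big)>b_*\big(1-(1-\eps_*)\theta_*\big)=1 .
\]
In (ii), $z\to1/b$, so $b^2z\to b>1$. The last statement follows from (ii), since both networks there have total rate at most $2\Lambda$, and $\Lambda$ is arbitrary.
\end{IEEEproof}

For polynomial backoff, Th.~\ref{th:converse}(iii) can be made quantitative.

\begin{theorem}\label{th:poly}
Let all users have law \eqref{eq:poly} with $\alpha>0$, error probability $\eps\in(0,1)$, and arrival rate $\lambda/N$. There is $\gamma=\gamma(\alpha,\eps)$ such that, for every $N\ge2$, the network is transient if
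\[
\lambda>\gamma\,N^{-1/\alpha}(\ln N)^{1+1/\alpha}.
\]
\end{theorem}
\begin{IEEEproof}
We first study the saturated chain, in which all users are always nonempty. Below, $\gamma_1,\gamma_2,\gamma_3$ are positive constants that depend only on $\alpha$ and $\eps$.

The index vector $(1,\ldots,1)$ can be reached from every state. One slot without success makes all indexes positive, and then each user in turn can have a success followed by an error. The chain therefore has a unique closed class. This class is aperiodic and invariant under permutations of the users.

Let $v(i)=\sum_{k=1}^ik^\alpha$ and $V=\sum_jv(X_j)$. We have $v(i+1)-v(i)=w(i)$ and $\beta(i)v(i)\ge2^{-\alpha}i/(\alpha+1)$. Hence
\[
\Delta V\le N-\gamma_1I\sum_jX_j .
\]
Put $\tilde p_j=\beta(\max(X_j,1))$, $\tilde I=\prod_j(1-\tilde p_j)$ and $\tilde G=\sum_j\tilde p_j$. A slot has no success with probability at least $\eps$. In that case $X_j'\ge\max(X_j,1)$ for all $j$, and so $I'\ge\tilde I$. The drift of $V$ over two slots is thus at most $2N-\eps\gamma_1\tilde I\sum_jX_j$. Since $\tilde I\ge(1-2^{-\alpha})^N$, Foster's criterion shows that the saturated chain is positive recurrent, and that
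\begin{equation}\label{eq:moment}
\Exp\Big[\tilde I\sum_jX_j\Big]\le\gamma_2N .
\end{equation}

From $\tilde p_j\le p_j\le2^\alpha\tilde p_j$ and $\tilde p_j\le2^{-\alpha}$, we get $S\le\gamma_3\tilde G\tilde I$. Let $g=(1+1/\alpha)\ln N$, with $N$ large. If $\tilde G>g$, then $\tilde G\tilde I\le ge^{-g}$. If $\tilde G\le g$, at least $N/2$ users have $\tilde p_j\le2g/N$, and therefore $\sum_jX_j\ge(N/4)(N/(2g))^{1/\alpha}$. By \eqref{eq:moment}, the saturation throughput $\lambda_0$ satisfies
\[
\lambda_0\le\Exp[S]\le\gamma_3\,g\Big(e^{-g}+4\gamma_2(2g/N)^{1/\alpha}\Big)\le\gamma\,N^{-1/\alpha}(\ln N)^{1+1/\alpha}.
\]
Increasing $\gamma$ makes the final bound valid for all $N\ge2$.

Suppose now that $\lambda>\lambda_0$. Start the saturated chain from $(1,\ldots,1)$. By symmetry and the ergodic theorem, each user succeeds at long-run rate $\lambda_0/N$. Its cumulative arrivals minus its cumulative successes therefore tend to infinity almost surely, and so they are bounded below. If the queued network starts with the same indexes and sufficiently long queues, it follows the saturated chain forever with positive probability. Such an initial state is reachable from the empty state, which proves transience.
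\end{IEEEproof}

%---------------------------------------------------
\section{Conclusions}\label{sec:concl}

With unit offset and a common idle target $\theta$, queued EB is stable exactly when $\rho<1-\theta$, for any number of users. For large classes of equally loaded users, no regular laws with the same growth rates do better. In that setting, any positive error probability makes exponential growth necessary for stability at a constant rate. It also rules out a finite mean backlog for all network sizes and all rates below a constant.

We have not determined the exact stability region for other offsets. In particular, our results neither confirm nor refute the identification in \cite{BB} of the stability threshold with the saturation throughput for $i_0>1$. Laws whose successive ratios do not converge, and backoff with uniform countdown windows, are also not covered.

\appendices

%---------------------------------------------------
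\section{}\label{app:jam}

Fix a regular law $\beta$ and $\phi,\psi\in(0,1)$, and consider the following infinite-population system. At the start of each slot $t=1,2,\ldots$, a packet is born with probability $\phi$, and the slot is \emph{blocked} with probability $\psi$. Each packet carries a \emph{schedule}, namely the slots, counted from its birth, in which it would transmit under $\beta$ if all its attempts failed. Births, blocked slots and schedules are independent.

A packet \emph{dies} at its first attempt in an unblocked slot in which no other living packet transmits. Let $G_t$ be the sum of the transmission probabilities of the living packets in slot $t$. The next lemma adapts the argument of Aldous \cite{aldous}.

\begin{lemma}\label{lem:jam}
Almost surely, $G_t\to\infty$. Hence the probability that at least two living packets transmit in slot $t$ tends to one.
\end{lemma}
\begin{IEEEproof}
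Let $\bar r=\sup_ir(i)$ and $a=w(0)+2\bar r$. Along a schedule, the mean window grows by at most $\bar r-1$ per slot. By Markov's inequality, at any given age below $2\ell$, the scheduled window is at most $2a\ell$ with probability at least $1/2$.

Choose $g\ge1$ with $ge^{1-g}\le\phi/32$. For integers $1\le\ell\le t/2$, consider two events:
\begin{enumerate}
\item[(a)] at least $\phi\ell/4$ of the packets born in slots $(t-2\ell,t-\ell]$, whether living or dead, have scheduled window at most $2a\ell$ in slot $t$;
\item[(b)] at most $\phi\ell/8$ slots $\tau\in(t-2\ell,t)$ have both $G_\tau\ge g$ and a death.
\end{enumerate}
The count in (a) is a sum of $\ell$ independent indicators, each with mean at least $\phi/2$. By \eqref{eq:G}, the count in (b) is stochastically dominated by a binomial variable with parameters $2\ell$ and $\phi/32$. By Hoeffding's inequality, the two events fail with probabilities at most $e^{-\phi^2\ell/8}$ and $e^{-\phi^2\ell/256}$, respectively.

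These bounds remain valid if we condition on the first $t_0$ slots being blocked, an event of positive probability. For large $t_0$, a union bound gives conditional probability at least $1/2$ that (a) and (b) hold for all $t\ge t_0$ and all powers of two $\ell\in[\sqrt t,t/2]$.

On this event, we show by induction that $G_t\ge g$ for all $t\ge t_0$. No packet dies in the first $t_0$ slots. By the induction hypothesis, every later death before slot $t$ occurs in a slot $\tau$ with $G_\tau\ge g$. So, for each admissible $\ell$, at least $\phi\ell/8$ of the packets counted in (a) are alive. They contribute at least $\phi/(16a)$ to $G_t$. The birth intervals of different powers of two are disjoint, and hence
\[
G_t\ge\frac{\phi}{16a}\Big(\tfrac12\log_2t-2\Big).
\]
The right-hand side exceeds $g$ if $t_0$ is large. This completes the induction and shows that $\Pr(G_t\to\infty)>0$.

Finally, deleting the packet born in slot $1$, if there is one, can only make the other packets die earlier, as follows by induction over the slots. So if $G_t\to\infty$ for the input shifted by one slot, the same holds for the original input. These two events have the same probability, and so they agree almost surely. The input is an i.i.d.\ sequence, so ergodicity gives $\Pr(G_t\to\infty)=1$. The second claim follows from \eqref{eq:G}.
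\end{IEEEproof}

%---------------------------------------------------
\section{}\label{app:extra}

Part (i) of the next lemma is the analogue, for queued users, of the instability condition in \cite[Th.~2]{combes}, and its proof uses the same idea.

\begin{lemma}\label{lem:extra}
Let $\mathcal N$ be a stable network in which all error probabilities are positive, and let $\bar I$ be its stationary idle probability. Add a user $*$ with a regular law of growth rate $b_*>1$, error probability $\eps_*$, and rate $\lambda_*>0$. Put $z=1-(1-\eps_*)\bar I$.
\begin{enumerate}
\item[(i)] If $b_*z>1$, the enlarged network is unstable.
\item[(ii)] If $b_*^2z>1$ and the enlarged network is stable, then $\Exp[Q_*]=\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A transmission by the new user has the same effect on the old users as a channel error. Their joint state therefore stays in the irreducible state space of $\mathcal N$.

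Fix $0<y<z$. If the old users have their stationary distribution, an attempt by the new user fails with probability $z$. Choose a finite set $\mathcal A$ of states of $\mathcal N$, containing the empty state, such that with probability greater than $y$ this attempt fails and leaves the old users in $\mathcal A$.

While the new user is silent, the old users evolve as in $\mathcal N$. Its waiting time at index $i$ is an independent geometric variable with mean $w_*(i)\to\infty$. Since $\mathcal N$ converges to equilibrium and $\mathcal A$ is finite, there is $i_1\ge1$, with $\beta_*(i_1)<1$, that has the following property. If $X_*\ge i_1$ and the old users are in $\mathcal A$, then with probability at least $y$ the next attempt of the new user fails and again leaves the old users in $\mathcal A$.

A state with $X_*=i_1$ and all old users empty is reachable from the empty state. For instance, the new user can collide $i_1$ times with an old user, and then stay silent while that user empties. Hence an excursion from the empty state reaches index $i\ge i_1$ with probability at least a positive constant times $y^i$. It then stays at that index for $w_*(i)$ slots on average. If the enlarged network is stable, it follows that, for some $\gamma>0$,
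\begin{equation}\label{eq:tail}
\Pr(X_*=i)\ge\gamma\,w_*(i)\,y^i,\qquad i\ge i_1 .
\end{equation}
Since $w_*(i)^{1/i}\to b_*$, this is impossible when $b_*y>1$. Taking $y$ close to $z$ proves (i).

For (ii), suppose that $\Exp[Q_*]<\infty$, and let $m_i=\Exp[Q_*\ind{X_*=i}]$ for $i\ge1$. Counting only the slots in which the new user is silent, stationarity gives
\[
m_i\ge(1-\beta_*(i))\big(m_i+\lambda_*\Pr(X_*=i)\big).
\]
Thus $m_i\ge\lambda_*(w_*(i)-1)\Pr(X_*=i)$. Choose $y$ with $b_*^2y>1$. Then \eqref{eq:tail} gives $\sum_im_i=\infty$, a contradiction.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{abramson} N.~Abramson, ``The ALOHA system: Another alternative for computer communications,'' in \emph{Proc. AFIPS Fall Joint Computer Conf.}, 1970.

\bibitem{roberts} L.~G. Roberts, ``ALOHA packet system with and without slots and capture,'' \emph{ACM SIGCOMM Comput. Commun. Rev.}, vol.~5, no.~2, 1975.

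\bibitem{aldous} D.~J. Aldous, ``Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~2, 1987.

\bibitem{GL} L.~A. Goldberg and J.~Lapinskas, ``The instability of all backoff protocols,'' arXiv:2602.21315, 2026.

\bibitem{goodman} J.~Goodman, A.~G. Greenberg, N.~Madras, and P.~March, ``Stability of binary exponential backoff,'' \emph{J. ACM}, vol.~35, no.~3, 1988.

\bibitem{ammal} H.~Al-Ammal, L.~A. Goldberg, and P.~MacKenzie, ``An improved stability bound for binary exponential backoff,'' \emph{Theory Comput. Syst.}, vol.~34, 2001.

\bibitem{hastad} J.~H\aa stad, T.~Leighton, and B.~Rogoff, ``Analysis of backoff protocols for multiple access channels,'' \emph{SIAM J. Comput.}, vol.~25, no.~4, 1996.

\bibitem{bianchi} G.~Bianchi, ``Performance analysis of the IEEE 802.11 distributed coordination function,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~18, no.~3, 2000.

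\bibitem{kwak} B.-J. Kwak, N.-O. Song, and L.~E. Miller, ``Performance analysis of exponential backoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~13, no.~2, 2005.

\bibitem{bi} S.~Bi and Y.~J. Zhang, ``The cost of mitigating power law delay in random access networks,'' \emph{IEEE Trans. Wireless Commun.}, vol.~12, 2013.

\bibitem{leedai} T.~T. Lee and L.~Dai, ``Buffered Aloha with K-exponential backoff, Part I: Stability and throughput analysis,'' arXiv:0907.4251, 2009.

\bibitem{BBF} L.~Barletta, F.~Borgonovo, and I.~Filippini, ``The throughput and access delay of slotted-Aloha with exponential backoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~1, 2018.

\bibitem{BB} L.~Barletta and F.~Borgonovo, ``Stability and instability conditions for slotted Aloha with exponential backoff,'' arXiv:1702.00991, 2017.

\bibitem{combes} R.~Combes, F.~Mathieu, and T.~Bonald, ``Exponential backoff: Meta-stability and implicit admission control,'' arXiv:2609.37073, 2026.

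\bibitem{FMM} G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge Univ. Press, 1995.

\bibitem{MT} S.~Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd~ed. Cambridge Univ. Press, 2009.

\end{thebibliography}

\end{document}
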